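# THE OPTIMAL STEP-SIZE EXPONENT OF PROXIMAL DIFFUSION WITH LIPSCHITZ REGULARIZERS, FOR A COMMON COST IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal diffusion with step-size $\mu$ is known to reach a steady-state mean-square error of $O(\mu)$ when its convex Lipschitz regularizers are suitably scaled down with $\mu$. We ask how far this order can be improved by regularizers that depend on $\mu$ but locate the minimizer only within a fixed box. We treat any strongly-connected network whose agents share a smooth, strongly convex cost on $\mathbb R^M$ and observe its gradient in white Gaussian noise. Over regularizers with a sufficiently large fixed Lipschitz constant, the best worst-case error is $\mu^{2M/(M+1)}$, up to logarithmic factors. For $M\ge2$ this is polynomially smaller than $\mu$, an improvement that convex regularizers cannot provide. The upper bound uses a non-convex regularizer that makes the iterate act as the memory of a sequential test, at the price of very slow adaptation. The lower bound holds for every measurable processing step that displaces the iterate by $O(\mu)$.

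***Index Terms***— Diffusion strategy, proximal operator, non-convex regularization, minimax lower bound, finite-memory learning.

## 1. INTRODUCTION AND RELATED WORK

Let $N$ agents seek the minimizer $w^o\in\mathbb R^M$ of a cost $J$ from noisy gradients. In the proximal diffusion strategy of Vlaski and Sayed [1], agent $k$ holds a regularizer $R_k$ and runs

$$\boldsymbol\phi_{k,i}=\mathrm{prox}_{\mu R_k}\big\{\boldsymbol w_{k,i-1}-\mu\nabla J(\boldsymbol w_{k,i-1})-\mu\boldsymbol s_{k,i}\big\},\tag{1a}$$

$$\boldsymbol w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\boldsymbol\phi_{\ell,i}.\tag{1b}$$

Here $\boldsymbol s_{k,i}$ is gradient noise, and $\mathrm{prox}_{\mu R}(w)$ minimizes $R(u)+\|w-u\|^2/(2\mu)$ over $u$. The network is strongly-connected, so the left-stochastic matrix $A=[a_{\ell k}]$ is primitive. Its Perron vector $p$ is positive and satisfies $Ap=p$ and $\sum_kp_k=1$.

The analysis in [1], which also allows agent-specific costs and more general noise, ties the regularizer to the step-size through $R_k=\delta\mu^\nu R_k^{\rm org}$. For convex Lipschitz $R_k^{\rm org}$ and $\nu\ge1/2$, it gives

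$$\mathrm{MSD}\triangleq\limsup_{i\to\infty}\max_k\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=O(\mu).\tag{2}$$

Without regularization, the order $\mu$ is exact [2], and detailed expansions are now available [3]. Non-smooth convex terms are treated further in [4, 5]. Regularization is known to reduce the error when it expresses correct prior knowledge, such as sparsity [6].

### 1.1. Regularization Without Prior Knowledge

The error in (2) is measured from the *unregularized* minimizer, while the regularizer may vary with $\mu$. The regularizer can therefore be viewed as a design variable. We let its shape, as well as its weight, depend on $\mu$, and ask for the smallest error that can be guaranteed for all minimizers in a box. We know of no earlier $o(\mu)$ guarantee of this kind for (1a)–(1b).

A counting heuristic suggests the answer. Noise moves the iterate by about $\mu$ per step, so a ball of radius $r$ holds about $(r/\mu)^M$ distinguishable positions. Detecting the sign of a gradient of size $r$ requires about $1/r$ memory states. These numbers agree when $r^2=\mu^{2M/(M+1)}$. We prove that this limit cannot be passed and that a proximal operator nearly attains it.

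Several ingredients come from earlier work:

- The cost of $1/r$ states and the use of counters originate in finite-memory inference [7, 8], surveyed in [9]. Leighton and Rivest [8] used the Markov chain tree theorem for lower bounds. In our problem the state space is continuous and unbounded, and the memory limit must be derived from the noise.
- Büttiker and Landauer [10, 11] showed that heating one side of a barrier creates directed motion. Ratchets that simulate prescribed dynamics appear in [12].
- Kong and Tao [13] showed that ripples on the scale of the step-size act like noise in gradient descent.
- Shrinkage toward a discrete set is used for quantization in [14].

## 2. MINIMAX FORMULATION

The regularizers may depend on $k$, $\mu$, the network and the class of costs, but not on the cost itself. If a proximal point is not unique, any Borel selection may be used. All agents start from zero. The argument proceeds as follows:

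- Section 4.1 shows that the worst-case error remains $\Omega(\mu)$ if the regularizers are convex, or if their Lipschitz constants are $O(\sqrt\mu)$.
- Section 4.2 proves the lower bound $\Omega(\mu^{2M/(M+1)})$ for every fixed Lipschitz constant.
- Sections 4.3 and 4.4 attain this bound up to logarithmic factors, for a sufficiently large fixed Lipschitz constant.

Two assumptions are in force throughout.

**Assumption 1 (Common cost).** *Fix $0<\lambda_{\min}<\lambda_{\max}$. The agents share a cost from the class $\mathcal J$ of $C^2$ functions satisfying*

$$\lambda_{\min}I_M\le\nabla^2J(w)\le\lambda_{\max}I_M,\qquad w^o\in[-1,1]^M.\tag{3}$$

**Assumption 2 (Gaussian gradient noise).** *The vectors $\boldsymbol s_{k,i}$ are $\mathcal N(0,I_M)$ and independent over $k$ and $i$.*

The quantity of interest is

$$\mathcal E_\eta(\mu)\triangleq\inf_{R_1,\dots,R_N\ \eta\text{-Lipschitz}}\ \sup_{J\in\mathcal J}\ \mathrm{MSD}.\tag{4}$$

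Positive constants $c,C$, and those implicit in asymptotic notation, depend only on $A,M,\lambda_{\min},\lambda_{\max},\eta$. The step-size is always sufficiently small in terms of these quantities.

We use two standard facts about a standard Gaussian vector $z$ [15]. *Concentration:* if $f$ is 1-Lipschitz, then $\mathbb Ee^{t(f(z)-\mathbb Ef(z))}\le e^{t^2/2}$. *Isoperimetry:* if a Borel set has probability $\Phi(a)$, where $\Phi$ is the normal distribution function, then its open $t$-neighborhood has probability at least $\Phi(a+t)$ for $t>0$.

## 3. OPERATOR REPRESENTATION AT THE SCALE OF THE NOISE

From here on we drop boldface. Set $x_{k,i}=w_{k,i}/\mu$, $z_{k,i}=-s_{k,i}$ and $T_k(y)=\mu^{-1}\mathrm{prox}_{\mu R_k}(\mu y)$. Then

$$y_{k,i}=x_{k,i-1}-\nabla J(\mu x_{k,i-1})+z_{k,i},\qquad x_{k,i}=\sum_\ell a_{\ell k}T_\ell(y_{\ell,i}).\tag{5}$$

We write $x_i,y_i,z_i$ for the stacked vectors. If $R_k$ is $\eta$-Lipschitz, optimality of the proximal point gives

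$$\|T_k(y)-y\|\le\eta.\tag{6}$$

**Definition 1.** (Centroid and disagreement) Let $\bar x=\sum_kp_kx_k$. Fix $\zeta_0\in(0,1)$ larger than the moduli of the non-unit eigenvalues of $A$, and set

$$D(x)=\sup_{n\ge0}\ \zeta_0^{-n}\max_k\big\|\big((A^{\mathsf T}\otimes I_M)^nx\big)_k-\bar x\big\|.\qquad\square$$

This seminorm lies between $\max_k\|x_k-\bar x\|$ and a constant multiple of it. Combination contracts it by $\zeta_0$, and the gradient step expands it by at most $1+C\mu$. Under (6), there is thus a constant $\zeta<1$ such that

$$D(x_i)\le\zeta D(x_{i-1})+C(1+\|z_i\|).\tag{7}$$

We next define the operator used for the upper bound. Its parameters are

$$G=\lambda_{\max}\Big(11M^{3/2}+\frac{\sqrt{NM}}{\lambda_{\min}}+1\Big),\qquad h=72(G+4),$$

$$\kappa=50Nh^2,\qquad\epsilon=1/\kappa,\qquad\Delta=3\kappa\log(1/\mu).\tag{8}$$

**Definition 2.** (Lattice shrinkage) Let $I$ be an interval of integers such that the convex hull of $2\mu\Delta I$ contains $[-2,2]$ and lies in $[-3,3]$. The map $S$ moves a real number by $\kappa$ toward the nearest point of $2\Delta I$, stopping at that point if it is reached. Midpoints are left fixed, and $S$ acts entrywise on vectors. For $v\in I^M$, *cell* $v$ is the cube with center $2\Delta v$ and half-side $\Delta$. □

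**Definition 3.** (Program) A program gives each cell either one *arrow* or two opposite arrows from $\{\pm e_1,\dots,\pm e_M\}$. Every arrow must point to an existing cell. □

**Definition 4.** (Rippled operator) Fix smooth functions $\chi,\chi_0$ with values in $[0,1]$. The function $\chi$ equals one on $[1/4,3/4]$ and vanishes outside $[1/8,7/8]$. The function $\chi_0(s)$ equals one for $|s|\le1-3\epsilon$ and vanishes for $|s|\ge1-2\epsilon$. For an arrow $e=\pm e_j$ of cell $v$, write $u=y-2\Delta v$ and put

$$\psi_{v,e}(y)=-2h^2\cos\Big(\frac{u_j}{2h}\Big)\,\chi\Big(\frac{e^{\mathsf T}u}{\Delta}\Big)\prod_{m\ne j}\chi_0\Big(\frac{u_m}\Delta\Big).$$

Let $\psi$ be the sum over all arrows, and define $T=S+\nabla\psi$. □

The next lemma uses the characterization of non-convex proximal maps as gradients of convex functions [16].

**Lemma 1 (Proximal realization).** *For every program there is an $\eta_0$-Lipschitz function $R$, with $\eta_0=2\kappa\sqrt M$, such that $\mathrm{prox}_{\mu R}(\mu y)$ is unique and equals $\mu T(y)$ for almost every $y$. Moreover, if $g$ is the unique point of $2\Delta I$ nearest to $y_m$, then $T(y)_m$ lies between $g$ and $y_m$, and*

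$$|T(y)_m-g|\le(|y_m-g|-\kappa+h+1)_+.\tag{9}$$

*Proof.* The ripples have disjoint supports, and $\|\nabla\psi\|\le h+O(1/\Delta)\le h+1$. Also, $\partial_m\psi$ vanishes when $|y_m-g|<\Delta/8$. This proves the second claim and shows that $\|T(y)-y\|\le\eta_0$.

Let $\Gamma(y)=\sum_m\int_0^{y_m}S(s)\,ds+\psi(y)$. The function $S$ has only upward jumps. Its slope is zero within $\kappa$ of the lattice and one elsewhere. The Hessian of $\psi$ has norm at most $1/2+O(1/\Delta)$, and its $m$th row and column vanish wherever $S'(y_m)=0$. Hence $\Gamma$ is convex.

The function $F(y)=\|y\|^2/2-\Gamma(y)$ is $\eta_0$-Lipschitz, and therefore so is

$$U(x)\triangleq\Gamma^*(x)-\|x\|^2/2=\sup_d\{F(x+d)-\|d\|^2/2\}.$$

The minimizers of $U(x)+\|x-y\|^2/2$ form the set $\partial\Gamma(y)$, which is $\{T(y)\}$ almost everywhere. Take $R(w)=\mu U(w/\mu)$. □

The exceptional null set plays no role, because each $y_{k,i}$ has a density.

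## 4. MAIN RESULTS

### 4.1. Convex and Weak Regularizers

Either convexity or the scaling $\nu\ge1/2$ already prevents any improvement of the order in (2).

**Lemma 2.** *If the $R_k$ are closed, proper and convex, then*

$$\sup_{J\in\mathcal J}\mathrm{MSD}\ge(1-o(1))\frac{\mu M}{2N\lambda_{\min}}.$$

*If instead they are $O(\sqrt\mu)$-Lipschitz, then $\sup_{J\in\mathcal J}\mathrm{MSD}=\Omega(\mu)$.*

*Proof.* Write $\lambda=\lambda_{\min}$ and take $J=\frac\lambda2\|w-\theta\|^2$.

In the convex case, the $m$th entry $f$ of $w_{1,i}$ is a Lipschitz function of the data $\lambda\theta+z_{k,n}$. Let $c_n$ be its expected derivative when the data of all agents at time $i-n$ are shifted along $e_m$. Non-expansiveness gives $|c_n|\le a_n\triangleq\mu(1-\mu\lambda)^n$, and $\partial_{\theta_m}\mathbb Ef=\lambda\sum_{n<i}c_n$. Gaussian integration by parts, Bessel's inequality and Cauchy–Schwarz give

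$$N\,\mathrm{Var}f\ge\sum c_n^2\ge\sum a_n^2-2\mu\sum(a_n-c_n)\ge\sum a_n^2-\frac{2\mu}\lambda\big(1-\partial_{\theta_m}\mathbb Ef\big).$$

Average over $\theta\in[-1,1]^M$. The last bracket becomes half the difference of the average biases on two opposite faces. For fixed $\mu$, contraction bounds the second moments uniformly in $i$ and $\theta$, so Fatou's lemma applies as $i\to\infty$. Summing over $m$, the worst-case error $\mathcal M$ satisfies $\mathcal M\ge\frac{\mu M}{2N\lambda}(1-4\sqrt{\mathcal M})$. This proves the first claim.

For $\eta$-Lipschitz regularizers, take $\theta=0$ and $d^2=\limsup_i\mathbb E\|\bar w_i\|^2\le\mathrm{MSD}$. By (6) and the triangle inequality,

$$(d+\mu\eta)^2\ge(1-\mu\lambda)^2d^2+\mu^2M\|p\|^2.$$

Thus $2\lambda d^2+2\eta d+\mu\eta^2\ge\mu M\|p\|^2$, which proves the second claim. □

### 4.2. Lower Bound

In this subsection the $T_k$ are arbitrary Borel maps satisfying (6). Put $r=\mu^{M/(M+1)}$ and $L=r/\mu$, so that $rL^M=1$.

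**Two costs.** Let $\lambda=(\lambda_{\min}+\lambda_{\max})/2$. Choose a smooth $\beta$, supported in the unit ball, with $\beta(u)=u_1$ for $\|u\|\le1/2$. For a small constant $\alpha\in(0,1/2)$, both costs

$$J_\theta(w)=\tfrac\lambda2\|w\|^2-\theta\lambda\alpha r^2\beta(w/r),\qquad\theta\in\{0,1\},$$

belong to $\mathcal J$. Their minimizers are $w^o_\theta=\theta\alpha re_1$. Call a state $x$ *exposed* if $\|x_k\|\le L$ for some $k$. The conditional means of the next $y$ under the two costs differ by $O(r)$ at exposed states and agree elsewhere.

**Regeneration.** We use Nummelin's splitting method [17]. The *tube* is the set $\{x:D(x)\le B\}$, where $B$ is a large constant. The *sites* are the points of $\mathcal V=\mathbb Z^M\cap[-L-1,L+1]^M$.

Let $u_s$ be the uniform density on the unit ball around $\mathbb 1\otimes s$, and let $f_\theta(x,\cdot)$ be the Gaussian density of the next $y$. There is a constant $\varepsilon_0=\varepsilon_0(B)>0$ such that, for $x$ in the tube,

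$$f_\theta(x,\cdot)\ge2\varepsilon_0\sum_{s\in\mathcal V:\ \|s-\bar x\|\le B}u_s,\qquad\theta=0,1.\tag{10}$$

From such a state, generate $y$ as follows. For each site $s$ in the sum, with probability $\varepsilon_0$, draw $y$ from $u_s$ and declare a *regeneration at $s$*. Otherwise draw from the residual density. This leaves the law of (5) unchanged.

An *excursion* runs from one regeneration to the next. It is almost surely finite. Indeed, $\sup_i\mathbb E\|x_i\|<\infty$, so almost every path visits some bounded set infinitely often. From a bounded set, the probability of regenerating within two steps is bounded below.

The successive regeneration sites form a Markov chain on $\mathcal V$. For large $B$, the state produced by a regeneration at $s$ is in the tube, with centroid within $\eta+1$ of $s$. The site chain therefore moves to each lattice neighbor with probability at least $\varepsilon_0$. Denote its stationary law by $\omega_\theta$.

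Let $\Xi$ be the sum of $1+\|z_i\|$ over the steps of an excursion that start from exposed states. A regeneration step has likelihood ratio one. By the factor two in (10), passing to residual densities at most doubles the absolute log-likelihood ratio. The two laws of an excursion thus satisfy

$$|\log(d\mathbb P_1/d\mathbb P_0)|\le Cr\,\Xi.\tag{11}$$

**Lemma 3 (Exposure per excursion).** *If $B$ is a sufficiently large constant, there is a constant $\gamma>0$ such that $\mathbb E_\theta e^{\gamma\Xi}\le2$ for both costs and every starting site.*

*Proof.* Measure distance from the exposed region by

$$g(x)=\frac1{\mu\lambda}\log\big(1+\mu\lambda(\|\bar x\|-L)_+\big).$$

The centroid obeys $\bar x_i=(1-\mu\lambda)\bar x_{i-1}+\sum_kp_kz_{k,i}+O(1)$. For a constant $C_1$ independent of $B$, this has three consequences.

(a) We have $g(x_i)\ge g(x_{i-1})-C_1(1+\|z_i\|)$. This is because $g$ is 1-Lipschitz in $\bar x$, and multiplying $\bar x$ by $1-\mu\lambda$ lowers it by $O(1)$.

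(b) At an exposed state, $g(x)\le(\|\bar x\|-L)_+\le D(x)$.

(c) From a state in the tube, with probability at least $e^{-C_1}$, the next state is in the tube and $g(x_i)\le(g(x_{i-1})-1)_+$. To see this when $\|\bar x_{i-1}\|\ge L/2$, restrict every $z_{k,i}$ to a unit ball around a suitable constant multiple of $-\bar x_{i-1}/\|\bar x_{i-1}\|$. Then $\|\bar x_i\|\le(1-\mu\lambda)\|\bar x_{i-1}\|-1$, and concavity of the logarithm gives the decrease. When $\|\bar x_{i-1}\|<L/2$, bounded noise keeps $g=0$. In both cases, (7) keeps the state in the tube if $B$ is large.

By (c), from a tube state with $g\le j$, where $j$ is an integer, a regeneration occurs within $j+1$ steps with probability at least $\varepsilon_0e^{-C_1j}$. Hence, from any start,

$$\mathbb E\,\#\{\text{tube times with }g\le j\text{ before regeneration}\}\le(j+1)e^{C_1j}/\varepsilon_0.\tag{12}$$

Now divide the path into *cycles* between successive tube times. For a cycle starting at $x$, let $\Sigma$ be the sum of $1+\|z_i\|$ over all its steps, and let $\Xi'\le\Sigma$ be the sum over its exposed steps. By (a), (b) and (7), $\Xi'>0$ implies $g(x)\le B+C_2\Sigma$, with $C_2$ independent of $B$.

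Set $a=1+2C_1C_2$. By (7),

$$\mathbb E\big[e^{a(1+\|z_i\|)+D(x_i)}\mid x_{i-1}\big]\le C_3e^{\zeta D(x_{i-1})},$$

with $C_3$ independent of $B$. Take $B\ge(\log C_3)/(1-\zeta)$. The right side is then at most $e^{D(x_{i-1})}$ outside the tube and at most $e^B$ inside it. Optional stopping gives $\mathbb Ee^{a\Sigma}\le e^B$. For $\gamma\le1$, it follows that

$$\mathbb E[e^{\gamma\Xi'}-1]\le\gamma\,\mathbb E\big[e^\Sigma;\ C_2\Sigma\ge g(x)-B\big]\le C\gamma e^{-2C_1g(x)}.$$

Let $Y_n=e^{\gamma\Xi'}-1$ for the $n$th cycle if it starts before regeneration, and let $Y_n=0$ otherwise. By (12), a small constant $\gamma$ ensures $\mathbb E\sum_nY_n\le1/2$ from every tube state. We finish with Khasminskii's argument. In the expansion of $\prod_n(1+Y_n)$, the Markov property bounds the expected sum of the terms of degree $m$ by $2^{-m}$. Thus $\mathbb Ee^{\gamma\Xi}\le2$. □

**Theorem 1.** *Under Assumptions 1–2, for every $M\ge1$, every fixed $\eta$, and all Borel maps satisfying (6),*

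$$\sup_{J\in\mathcal J}\mathrm{MSD}\ge c\,\mu^{2M/(M+1)}.$$

*Proof.* The Markov chain tree theorem [8, 18] concerns a finite irreducible chain. It states that the stationary mass of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the products of their transition probabilities.

Start one independent excursion from each site other than $s$, and draw an edge to its terminal site. Let $\mathcal T_s$ be the event that these edges form a tree directed toward $s$. Then $\omega_\theta(s)\propto\mathbb P_\theta(\mathcal T_s)$. A tree of nearest-neighbor edges shows that $\mathbb P_\theta(\mathcal T_s)\ge\varepsilon_0^{|\mathcal V|}$.

Put $\delta=Cr/\gamma<1$, with $C$ from (11). Hölder's inequality and Lemma 3 give

$$\mathbb P_1(\mathcal T_s)\le\mathbb P_0(\mathcal T_s)^{1-\delta}\,2^{\delta|\mathcal V|}\le\mathbb P_0(\mathcal T_s)(2/\varepsilon_0)^{\delta|\mathcal V|}\le C\,\mathbb P_0(\mathcal T_s),$$

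since $r|\mathcal V|=O(1)$. The same holds with the costs exchanged. After normalization,

$$\omega_0(s)\le C\omega_1(s)\qquad\text{for all }s.\tag{13}$$

Suppose that $\mathrm{MSD}<\varepsilon r^2$ under both costs, with $\varepsilon$ small. The sets

$$\mathcal V_\theta=\{s\in\mathcal V:\|\mu s-w^o_\theta\|<\alpha r/2\}$$

are disjoint. A regeneration outside $\mathcal V_\theta$ requires $\|w_{1,i}-w^o_\theta\|\ge\alpha r/3$. Under $J_\theta$, its probability at any large time is therefore at most $C\varepsilon$.

On the other hand, (7) bounds $\mathbb ED(x_i)$ independently of $B$. For large $B$ and small $\varepsilon$, Markov's inequality puts the state in the tube with $\|\bar x_i\|\le L$ with probability at least $1/2$. Some regeneration then occurs with probability at least $\varepsilon_0/2$ at each large time.

The ergodic theorem for the site chain now gives $\omega_\theta(\mathcal V_\theta^c)\le C\varepsilon$. By (13),

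$$1\le\omega_0(\mathcal V_0^c)+\omega_0(\mathcal V_1^c)\le C\varepsilon.$$

Hence $\varepsilon$ is bounded below by a positive constant. □

### 4.3. Motion Between Cells

All agents now use the operator $T$ of Definition 4. The ripples have bounded height, but we will show that they make the exits marked by arrows exponentially more likely, in $\Delta$, than the others.

Call a probability *negligible* if it is $O(\mu^n)$ for every $n$, uniformly over $\mathcal J$. Fix a time window, located anywhere, whose length is at most a fixed power of $1/\mu$. The network *rests at $v$* when $x_{k,i}=2\Delta v$ for all $k$. Let $o_i$ be the largest distance from an entry of $x_i$ to the convex hull of $2\Delta I$.

**Lemma 4 (Regularity).** *Except with negligible probability, the following hold throughout the window:*

*(a) $\|z_i\|\le\Delta^{2/3}$, $D(x_i)\le\Delta^{2/3}$, $\max_k\|\nabla J(\mu x_{k,i})\|\le G$ and $o_i\le\Delta^2$;*

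*(b) the network rests at least once in every $\Delta^4$ iterations.*

*Proof.* The first two bounds follow from (7) and Gaussian concentration.

Let $x^o=w^o/\mu$. If $\mu\|y-x^o\|_\infty\ge10M$, then $y$ is outside all cells. Its farthest coordinate contributes at most $-10M\kappa/\mu$ to $(T(y)-y)^{\mathsf T}(y-x^o)$, and every other coordinate contributes at most $4\kappa/\mu$. Hence $\|T(y)-x^o\|\le\|y-x^o\|$. For all other $y$, we have $\mu\|T(y)-x^o\|\le11M^{3/2}$. Since the gradient step is a contraction, induction yields

$$\max_k\|w_{k,i}-w^o\|\le11M^{3/2}+\mu\sum_{n<i}(1-\mu\lambda_{\min})^n\|z_{i-n}\|.\tag{14}$$

The last term has mean at most $\sqrt{NM}/\lambda_{\min}$ and is $O(\sqrt\mu)$-Lipschitz in the noise. This gives the gradient bound.

The independent variables $\xi_i=G+h+1+\|z_i\|-\kappa$ have mean at most $-2$, and concentration gives $\mathbb Ee^{4\xi_i}\le1$. While the gradient bound holds, Lemma 1 gives $o_i\le(o_{i-1}+\xi_i)_+$. Apply this over the preceding $\lceil\mu^{-2}\rceil$ steps, starting from a value $O(1/\mu)$, or from time zero if fewer steps are available. This proves the last bound in (a).

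For (b), we first record a sliding estimate. Suppose all agents are in one cell, at distance at least $a$ from its faces. By (9), their largest sup-norm distance $d_i$ from the center satisfies $d_i\le(d_{i-1}+\xi_i)_+$ as long as $d_{i-1}+G+\|z_i\|<\Delta$. Leaving before a rest requires a partial sum of the $\xi_i$ to reach $a-\kappa$. Therefore, counting only failures that occur while (a) holds,

$$\mathbb P(\text{leave before resting, or no rest in }\lceil\Delta\rceil\text{ steps})\le e^{-4(a-\kappa)}+e^{-\Delta/2}.\tag{15}$$

Now start from any state satisfying (a) and wait $\lceil\Delta^2\rceil$ steps. With probability at least $1/2$, either (a) has failed or both $D(x_i)$ and $o_i$ are $O(1)$. In the latter case, with probability bounded below, the next noise vector places all agents in one cell at distance at least $\kappa+1$ from its faces. By (15), each period of $2\Delta^2$ steps thus produces a rest, or a failure of (a), with conditional probability at least $c$. Repetition and a union bound prove (b). □

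We henceforth stop the process when (a) or (b) first fails. All upper bounds on probabilities refer to events that occur before this stopping time.

A *move* runs from a rest at $v$ to the first rest at another cell. It is *faulty* if it does not follow an arrow of $v$. Put

$$q=\|p\|^2\le1,\qquad b=2(\kappa-G-6)/q,\qquad H=e^{(b-4)\Delta}.$$

Note that $H$ is a fixed power of $1/\mu$.

**Lemma 5 (Execution of a program).** *Conditionally on the past, a move from $v$ has the following properties.*

*(i) It is faulty with probability at most $\mu^4$, and it lasts more than $H^2$ iterations with negligible probability.*

*(ii) Suppose $v$ has arrows $\pm e$, and $-e^{\mathsf T}\nabla J(\mu x)\ge t$ on the cells $v$ and $v\pm e$, where $|t|\le1$. Then the move ends at $v-e$ with probability at most*

$$\tfrac12-\tfrac t4+\mu^4\quad\text{if }t\ge0,\qquad\qquad\tfrac12+|t|\Delta^5+2\mu^4\quad\text{if }t<0.$$

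*Proof.* Place the origin at the center of $v$, and orient the axes so that $e=e_j$ is an arrow. Define two stopping times:

- $\tau$ is the first time that $|e_j^{\mathsf T}\bar x_i|\ge(1+\epsilon)\Delta$;
- $\tau'$ is the first time that $f^{\mathsf T}\bar x_i\ge(1-4\epsilon)\Delta$ for a signed coordinate vector $f$ that is not an arrow.

By Lemma 4(a), up to time $\tau\wedge\tau'$ the transverse cutoffs $\chi_0$ equal one and the ripples of other cells vanish. Thus $T$ acts entrywise. On coordinate $j$ it acts by a nondecreasing scalar map $\varphi$, namely $S$ plus the derivative of the ripples of $v$. Extend $\varphi$ to the real line by using the full lattice $2\Delta\mathbb Z$ in $S$. It is odd if $v$ has two arrows.

For $|t|\le G$, define the scalar network

$$X_i^t=A^{\mathsf T}\varphi\big(X^t_{i-1}+t\mathbb 1+Z_i\big),\qquad X_0^t=0,\tag{16}$$

where $Z_{k,i}=e_j^{\mathsf T}z_{k,i}$. If $-\partial_jJ\ge t$ along the path, monotonicity shows that the $j$th coordinates of the true network dominate $X^t$ up to $\tau\wedge\tau'$.

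*Step 1: unmarked exits.* Let $f$ be a direction that is not an arrow. While $f^{\mathsf T}\bar x$ lies in $[\epsilon\Delta,(1-4\epsilon)\Delta)$, its increment is at most $-(\kappa-G)+\sum_kp_kf^{\mathsf T}z_{k,i}$. A Gaussian walk with these increments ever rises by $a$ with probability at most $e^{-2(\kappa-G)a/q}$. Reaching the upper endpoint requires a rise of at least $(1-6\epsilon)\Delta$ after the last entry into this interval. A union bound over directions and entry times gives

$$\mathbb P(\tau'\le\tau\wedge H)\le2MHe^{-b\Delta}=2Me^{-4\Delta}.\tag{17}$$

*Step 2: marked exits.* We show that, with probability at least $e^{-(b-8)\Delta}$, the centroid of $X^{-G}$ increases at every step and reaches $(1+\epsilon)\Delta$ within $3\Delta/\kappa$ steps.

Let $\vartheta=2\kappa/q$. Under an auxiliary law $\mathbb Q$, take $Z_{k,i}=\vartheta p_k+\delta_{k,i}$. Given the past, the $\delta_{k,i}$ are independent and uniform on unit intervals in $[-8h,8h]$. Choose these intervals so that the argument $Y_{k,i}$ of $\varphi$ satisfies $\sin(Y_{k,i}/(2h))\ge1/2$. This is possible because the period is $4\pi h$.

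Under $\mathbb Q$ the disagreement is $O(1)$, and every centroid increment $d_i$ lies in $[\kappa/2,4\kappa]$. The target is therefore reached in at most $3\Delta/\kappa$ steps, with total displacement at most $(1+2\epsilon)\Delta$. Let $\iota_i$ indicate that all $Y_{k,i}$ lie in $[\Delta/4,3\Delta/4]$. At least $\Delta/(9\kappa)$ steps have $\iota_i=1$, and

$$d_i\ge\sum_kp_kZ_{k,i}-\kappa-G-1+\tfrac h2\iota_i.$$

Since $\vartheta^2q/2=\vartheta\kappa$, the log-ratio of the Gaussian density to the $\mathbb Q$-density at one step is at least

$$-\vartheta\Big(\sum_kp_kZ_{k,i}-\kappa\Big)-33Nh^2\ge-\vartheta\big(d_i+G+1-\tfrac h2\iota_i\big)-33Nh^2.$$

By (8), the sum over all steps is at least

$$-\frac{2\Delta}q\Big(\kappa+3G+5-\frac h{18}\Big)-2\Delta\ge-\frac{2\Delta}q(\kappa-G-10)\ge-(b-8)\Delta.$$

This proves the claim.

*Step 3: completing the move.* If $\tau\wedge\tau'>H$, Lemma 4(b) supplies at least $H/(3\Delta^4)$ disjoint attempts of the type in Step 2, each starting from a rest at $v$. Any success forces $\tau\wedge\tau'$ to occur. Thus $\mathbb P(\tau\wedge\tau'>H)$ is negligible.

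If $\tau<\tau'$, then at time $\tau$ all agents are in a cell indicated by an arrow, at distance at least $\epsilon\Delta/2$ from its faces. By (15), they fail to rest there within $\lceil\Delta\rceil$ steps with probability $O(e^{-2\epsilon\Delta})=O(\mu^6)$.

Together with (17), this shows that, except with probability $\mu^4$, we have $\tau<\tau'$ and the move ends within $2H$ steps in the cell entered at time $\tau$. Restarting at later rests gives the duration bound in (i).

*Step 4: choosing between two arrows.* Let $\pi(t)$ be the probability that the centroid of $X^t$ leaves $(-(1+\epsilon)\Delta,(1+\epsilon)\Delta)$ to the right. The exit time is almost surely finite, and oddness gives $\pi(-t)=1-\pi(t)$. By comparison and Step 3, the probability in (ii) is at most $\pi(-t)+\mu^4$. It remains to show that

$$\tfrac12+\tfrac t4\le\pi(t)\le\tfrac12+t\Delta^5+\mu^4,\qquad0<t\le1.\tag{18}$$

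Let $E_n$ be the set of input sequences for which $X^0$ exits to the right by time $n$. This set is increasing, and its probability tends to $1/2$. If $Z$ is at Euclidean distance less than $t$ from $E_n$, then $Z+t\mathbb 1\in E_n$. Isoperimetry gives $\pi(t)\ge\Phi(t)\ge1/2+t/4$.

For the upper bound, let $u(t)$ be the probability that $X^t$ exits to the right before returning to the zero state. Renewal and symmetry give

$$\pi(t)=\frac{u(t)}{u(t)+u(-t)}.$$

Step 2 and monotonicity give $u(\pm t)\ge e^{-b\Delta}$, which is a fixed power of $\mu$. The proof of Lemma 4(b) also applies to (16). Hence, except with negligible probability, the exit or return occurs within $\Delta^4$ steps and all noise entries are at most $\Delta^{2/3}$ in modulus. On such paths, the likelihood ratio between input means $t$ and $-t$ is at most $e^{t\Delta^5}$. Thus $u(t)$ exceeds $e^{t\Delta^5}u(-t)$ by at most a negligible amount, and (18) follows. □

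### 4.4. Steady-State Performance

Let $M\ge2$. We now specify a program that performs coordinate descent, using a counter to decide each step. Redefine

$$L=\big\lfloor(\mu\Delta^6)^{-1/(M+1)}\big\rfloor,\qquad r=2\mu\Delta(L+4),\qquad t_*=K\Delta^6r,\tag{19}$$

where $K$ is a large constant.

**Blocks.** Let $Q=\lceil2/r\rceil$ and $I=\{-Q(L+4),\dots,(Q+1)(L+4)-1\}$. Partition the cells into cubic blocks with $L+4$ cells per side, indexed by $\beta\in\{-Q,\dots,Q\}^M$. In the original units, block $\beta$ lies within $O(r)$ of $r\beta$.

The *axis* of block $\beta$ is the smallest $j\ge2$ with $\beta_j\not\equiv\beta_1\pmod2$, or $j=1$ if there is none. Suppose that each block is left along its own axis. Then consecutive axes differ, and after at most $M-1$ steps they cycle through $1,\dots,M$.

If $|\beta_j|=Q$ for the axis $j$, all arrows of the block point inward along that axis. Every other block is a *test block*.

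**Test blocks.** Use local coordinates $(s,g)\in\{-1,\dots,L+2\}^M$, where $s$ runs along the axis. Choose a self-avoiding nearest-neighbor path $g_0,\dots,g_{3m}$ in $\{1,\dots,L\}^{M-1}$, with $m$ even and $m=\Theta(L^{M-1})$.

The cells $(s,g_{3a})$ with $1\le s\le L$ and $0\le a\le m$ receive both arrows $\pm e_j$. For $0\le a<m$, single arrows join consecutive rows along the paths

$$(L+1,g_{3a})\to(L+1,g_{3a+1})\to(L+1,g_{3a+2})\to(L,g_{3a+2})\to\cdots\to(1,g_{3a+2})\to(1,g_{3a+3}),$$

$$(0,g_{3a+3})\to(0,g_{3a+2})\to(0,g_{3a+1})\to(1,g_{3a+1})\to\cdots\to(L,g_{3a+1})\to(L,g_{3a}).$$

These paths are disjoint. They turn the two-arrow cells into a counter with $n=(m+1)L$ positions, which $e_j$ increments and $-e_j$ decrements. Its ends leave the block along the axis, through $(0,g_0)\to(-1,g_0)$ and $(L+1,g_{3m})\to(L+2,g_{3m})$. By (19),

$$nr\Delta^5=\Theta(1),\qquad nt_*=\Theta(K\Delta).\tag{20}$$

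The remaining cells are *free*. The two free cells $(-1,g_{3m/2})$ and $(L+2,g_{3m/2})$ point inward along the axis, and so lead to counter positions $n/2+O(L)$.

Every free cell is connected to one of these two through free cells. For $M\ge3$, move along the axis to an outer layer, which stays connected when its single exit cell is removed. For $M=2$, the two exits divide the surrounding frame into two connected parts, each containing one of the two cells. Direct every other free cell along a shortest such path. Since consecutive axes differ, an arrow entering a test block always lands on a free cell.

**Theorem 2.** *Let $M\ge2$, and let Assumptions 1–2 hold. Give every agent the $\eta_0$-Lipschitz regularizer that Lemma 1 associates with this program. Then, for every $J\in\mathcal J$, every $k$, and every $i\ge\mu^{-C}$,*

$$\mathbb E\|w^o-w_{k,i}\|^2\le C\mu^{2M/(M+1)}\log^{14}(1/\mu).$$

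*Proof.* Use the window of length $\lceil\mu^{-6}H^2\rceil$ ending at $i$, and begin at its first rest. Divide the moves into *visits*. A visit ends when an arrow is followed into another block, when a move is faulty, or after $\lceil\mu^{-2}\rceil$ moves. By Lemma 4, even a faulty move travels only $O(\Delta^4)=o(L)$ cells. Each visit therefore displaces the network by $O(r)$ in the original units.

Call a visit *bad* if it ends through a fault or the move limit. Also call it bad if it starts at a free cell of a test block on which $|\partial_jJ|\ge t_*$, and leaves in the uphill direction.

*Step 1: a visit is bad with conditional probability at most $\mu$.* Faults contribute $O(\mu^2)$.

The derivative $\partial_jJ$ varies by $O(r)$ over a block. For one of the two directions, Lemma 5(ii) and (20) thus bound the probability of each opposing counter step by $1/2+O(1/n)$. The counter dominates an independent walk with drift $-O(1/n)$ in that direction. Such a walk advances by $n$ within $n^2$ steps with probability at least $c$. Except with negligible probability, a fault-free visit therefore uses $O(n^2\Delta^2)$ counter steps. This amounts to $O(Ln^2\Delta^2)=o(\mu^{-2})$ moves.

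If $|\partial_jJ|\ge t_*$ on the block, each uphill counter step has probability at most $1/2-t_*/5$. From position $n/2+O(L)$, the gambler's ruin bound for an uphill exit is $e^{-cnt_*}$. By (20), this is at most $\mu^2$ when $K$ is large.

*Step 2: descent.* Clip each entry of the current block index to $[-Q+1,Q-1]$, multiply by $r$, and call the result $\widehat w$. Put

$$V=\sqrt{J(\widehat w)-J(w^o)}.$$

By (3), $V$ is Lipschitz in $\widehat w$ and comparable to $\|\widehat w-w^o\|$. Group the visits into *rounds* of $3M$. Any round changes $V$ by $O(r)$. Call a round after the first *good* if none of its visits is bad and the visit preceding it is not bad.

In a good round, a visit to a block that is not a test block leaves $\widehat w$ unchanged. A test goes downhill whenever $|\partial_jJ(\widehat w)|\ge2t_*$. No visit therefore increases $J(\widehat w)$ by more than $O(rt_*)$.

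Let $d=\|\widehat w-w^o\|$ at the start of the round. Strong convexity provides a coordinate $j$ with

$$\partial_jJ(\widehat w)\,\mathrm{sign}(\widehat w_j-w_j^o)\ge\lambda_{\min}d/M.$$

This axis is used at least twice in the round, and at least one of these visits is a test. If $d\ge Ct_*$, that test steps toward $w^o_j$. Clipping does not cancel the step, because $|w^o_j|\le1$ and clipping occurs near $\pm2$. The round thus lowers $J(\widehat w)$ by at least $r\lambda_{\min}d/M-O(rt_*)$. Consequently, there is a constant $C_4$ such that each good round starting with $V\ge C_4t_*$ lowers $V$ by at least $cr$.

*Step 3: conclusion.* Fix a sufficiently small constant $c'>0$. By Step 1, a binomial tail bound and a union bound, except with negligible probability, every run of $\ell\ge\Delta^2$ consecutive rounds contains at most $c'\ell$ rounds that are not good. If $V$ stays above $C_4t_*$ during such a run, it falls by at least $cr\ell/2$.

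Initially $V=O(1)$, so it drops below $C_4t_*$ within $\mu^{-2}$ rounds. Afterwards it never exceeds $C_4t_*+O(r\Delta^2)=O(t_*)$. By Lemma 5(i), the window contains more than $\mu^{-3}$ rounds, except with negligible probability.

Hence $\|w_{k,i}-w^o\|=O(t_*)$ outside an event of negligible probability. The fourth moment of the error is bounded by (14), so that event contributes negligibly to the mean-square error. Finally, (19) gives $t_*=O(\mu^{M/(M+1)}\Delta^7)$. □

The two bounds determine the optimal exponent.

**Theorem 3.** *Under Assumptions 1–2, for every strongly-connected network, every $M\ge1$, every fixed $\eta\ge\eta_0$, and all sufficiently small $\mu$,*

$$c\,\mu^{\frac{2M}{M+1}}\ \le\ \mathcal E_\eta(\mu)\ \le\ C\,\mu^{\frac{2M}{M+1}}\log^{14}(1/\mu).$$

*For $M=1$, we have $\mathcal E_\eta(\mu)=\Theta(\mu)$.*

*Proof.* The lower bound is Theorem 1, and the upper bound for $M\ge2$ is Theorem 2. For $M=1$, take $R_k=0$. The largest mean-square error $m_i$ then satisfies $m_i\le(1-\mu\lambda_{\min})^2m_{i-1}+\mu^2$, so $\limsup_im_i=O(\mu)$. □

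## 5. DISCUSSION

The order $O(\mu)$ in [1] is optimal under the hypotheses made there. In dimension two or higher, however, it is not a limit of the recursion itself. Under Assumptions 1–2, Lipschitz regularizers raise the optimal exponent to $4/3$ in the plane and $3/2$ in three dimensions, and it tends to $2$ as $M$ grows.

Theorem 2 establishes a performance limit and is not a practical design. Its constants are very large, and its adaptation time is a very large power of $1/\mu$. When the step-size can be reduced or iterates can be averaged, those are far cheaper ways to lower the error. The construction also requires a common cost, additive Gaussian noise, and a regularizer whose shape depends on $\mu$. We leave open the logarithmic gap, the case of agent-specific costs, and the optimal exponent for Lipschitz constants $\mu^\nu$ with $0<\nu<1/2$.
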